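# The exact smoothness of objective functions in multistage stochastic nonconvex programming problems with polyhedral constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The analysis of nonconvex multistage stochastic programming problems usually rests on the Lipschitz property of their objective (cost-to-go) functions. We determine the worst-case smoothness of these functions for problems with independent stages, linear or mixed-integer linear constraints with fixed matrices, bounded Lipschitz feasible sets and a Lipschitz semiconcave cost.

Let $p$ be the product of the dimensions of the later states. Uniformly over all distributions with finite means, an objective function has locally $1+1/p$ derivatives in the mean. It also lies locally within $\varepsilon$ of a difference of two convex functions with Lipschitz constants $O(\varepsilon^{-(p-1)/(p+1)})$. For $p=1$ it is itself such a difference. For every $p\ge2$ this can fail, already with three stages, and both exponents are best possible.

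As an application, let $p\ge 2$ and replace an $s$-dimensional random vector with a bounded density on a cube by the best $N$ scenarios. The worst-case uniform error in the objective function is then of order $N^{-1/2-(1+1/p)/s}$, up to a logarithm. Finally, if convex $C^r$ constraints are admitted ($r<\infty$), every Lipschitz function on a cube is an objective function.

**Keywords**

multistage stochastic programming, nonconvex objective functions, difference of convex functions, fractional smoothness, choice of scenarios

## 1 INTRODUCTION

Let $E_n$ denote the $n$-dimensional Euclidean space, let $M\ge1$ and, for $k=0,\dots,M$, let

- $\xi^k$ be independent random vectors with values in closed sets $Z^k\subset E_{s_k}$,
- $X^k\subset E_{n_k}$ be nonempty compact sets,
- $\bar x^k=(x^0,\dots,x^k)$, $\bar X^k=X^0\times\dots\times X^k$, and similarly $\bar z^k$, $\bar Z^k$,
- $D^k=\bar X^k\times\bar Z^k$.

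Given a cost $g^M(\bar x^M,\bar z^M)$ and feasible sets $\mathcal K^k(\bar x^{k-1},\bar z^{k-1})\subset X^k$, $k\ge1$, we consider the following $(M+1)$-stage problem.

Find
$$\min\{Q^0(x^0)\mid x^0\in X^0\},\tag{1}$$
where
$$\begin{aligned}Q^k(\bar x^k,\bar z^{k-1})&=\mathsf E\,g^k(\bar x^k,\bar z^{k-1},\xi^k),\\ g^{k-1}(\bar x^{k-1},\bar z^{k-1})&=\min\{Q^k(\bar x^k,\bar z^{k-1})\mid x^k\in\mathcal K^k(\bar x^{k-1},\bar z^{k-1})\}.\end{aligned}\tag{2}$$

We call $g^k$ and $Q^k$ the objective functions. Kaňková (1996) proved, under each of three regularity conditions on the constraints, that they inherit the Lipschitz property of $g^M$. Her motives were stability, approximation errors, sample sizes and the choice of scenarios, and she also pointed to the question of differentiability. Further Lipschitz estimates are due to Papi and Sbaraglia (2002) and Akian, Chancelier and Tran (2020). For mixed-integer problems such estimates underlie the algorithms of Ahmed, Cabral and Freitas Paulo da Costa (2022) and Zhang and Sun (2022).

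More is known in three situations. Convex problems have convex objective functions. A semiconcave cost gives semiconcave objective functions if the feasible sets do not depend on the past, cf. Cannarsa and Sinestrari (2004). In the work closest to ours, Nouiehed, Pang and Razaviyayn (2019) show that the recourse function of a two-stage nonconvex quadratic problem is *dc*, that is, a difference of two convex functions.

These arguments cannot be iterated in a constrained nonconvex problem. The constraints create convex kinks, nonconvex minimization creates concave ones, the expectation multiplies their number, and the next minimization combines them. We know of no earlier bound on the resulting smoothness that improves on the Lipschitz property uniformly in the distributions.

Here we find the exact bound for polyhedral constraints with fixed matrices (assumptions A.1–A.4 below). It depends on a single number $p$, the product of the later state dimensions. Theorem 1 gives smoothness of order $1+1/p$, and Theorem 2 shows that this order is attained. The extremal distributions are discrete, as empirical and scenario distributions are. Theorem 3 derives the optimal rate, up to a logarithm, for replacing a bounded density by scenarios. Theorem 4 shows that for curved constraints of finite smoothness Kaňková's conclusion cannot be improved at all.

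The main tool is a class of functions whose convex kinks are controlled by random hyperplanes. Expectation preserves this class. Minimization acts on it by Fourier–Motzkin elimination among *independent* random hyperplanes, which multiplies $p$ by the state dimension.

## 2 SOME DEFINITIONS AND AUXILIARY ASSERTIONS

We write $a^+=\max(a,0)$ and $\Delta_h^2V(v)=V(v+h)+V(v-h)-2V(v)$. We use the lemma of Hoffman (1952): for every matrix $A$ there is a constant $H$ such that $\operatorname{dist}(w,\{w':Aw'\le b\})\le H\sum_i(Aw-b)_i^+$ whenever the polyhedron is nonempty.

Our assumptions are the following.

**A.1** The vectors $\xi^0,\dots,\xi^M$ are independent and have finite means.

**A.2** For $k=1,\dots,M$ there are finitely many finite sets $\mathcal A^k_i$ of affine functions such that, for every $v=(\bar x^{k-1},\bar z^{k-1})$ of the whole space,
$$\mathcal K^k(v)=\bigcup_i\{u: a(v,u)\le0\text{ for all }a\in\mathcal A_i^k\}\subset X^k.\tag{3}$$

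**A.3** There is a constant $C_0$ such that, for every $v\in D^{k-1}$, the set $\mathcal K^k(v)$ is nonempty and
$$\operatorname{dist}(u,\mathcal K^k(v))\le C_0\|v-v'\|\quad\text{for all }v'\text{ and all }u\in\mathcal K^k(v').$$

**A.4** The cost $g^M$ is defined and Lipschitz on the whole space, and $g^M-\kappa\|\cdot\|^2$ is concave for some $\kappa\ge0$.

Assumption A.2 admits linear constraints with random right-hand sides, bounded integer variables and disjunctions. By Hoffman's lemma, A.3 holds if every member of the union (3) is nonempty for $v\in D^{k-1}$. This is the usual complete continuous recourse condition, required only on $D^{k-1}$. Assumption A.3 also holds if $\mathcal K^k$ is nonempty and Lipschitz in the Hausdorff distance on an $\varepsilon$-neighbourhood of $D^{k-1}$. If $D^M$ is bounded, every $C^2$ cost satisfies A.4 after a cut-off outside $D^M$.

The *state dimension* $d_k$ is the dimension of the span of the gradients, with respect to $(\bar x^k,\bar z^{k-1})$, of all affine functions that occur in (3) at the stages $k+1,\dots,M$. If this dimension is zero, as it is for $k=M$, we put $d_k=1$. Let
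$$p_k=d_{k+1}d_{k+2}\cdots d_M,\qquad p_M=1.\tag{4}$$
For example, if the constraints of each stage depend on the past only through the last observation and $d$ coordinates of the last decision, then $p_0\le d^{M-1}$.

For $\gamma,v,e\in E_n$, let $I(\gamma,v,e)$ be the open interval with the end points $\langle\gamma,v\rangle$ and $\langle\gamma,v+e\rangle$.

**Definition 1** Let $p\ge1$. A function $V$ on $E_n$ is of *class $W_p$*, with the constant $K\ge1$ and the directions $\gamma_1,\dots,\gamma_J\in E_n$, if it is $K$-Lipschitz and there are probability measures $\mu_1,\dots,\mu_J$ on the real line such that
$$\begin{aligned}&\lambda V(v)+(1-\lambda)V(v+e)-V(v+(1-\lambda)e)\\&\qquad\le K\lambda(1-\lambda)\Big(\|e\|^2+\sum_{j=1}^J|\langle\gamma_j,e\rangle|\;\mu_j\big(I(\gamma_j,v,e)\big)^{1/p}\Big)\end{aligned}\tag{5}$$
for all $v,e\in E_n$ and $\lambda\in(0,1)$. Directions may be repeated, and $J=0$ is allowed.

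The class grows with $p$ and is preserved by restriction to an affine subspace.

**Lemma 1**

1. *A minimum of finitely many functions of class $W_p$ is of class $W_p$, with the largest of their constants and all their directions.*
2. *If $V(v,z)$ is of class $W_p$ with the directions $(b_j,c_j)$ and $\xi$ has a finite mean, then $\mathsf EV(v,\xi)$ is of class $W_p$ with the same constant and the directions $b_j$.*

**Proof.** For the first assertion, apply (5) to a function that attains the minimum at $v+(1-\lambda)e$. For the second, let $T_j$ have the law $\mu_j$ and be independent of $\xi$, and let $\mu_j'$ be the law of $T_j-\langle c_j,\xi\rangle$. Apply (5) at the point $(v,\xi)$ with the increment $(e,0)$ and take expectations. By Jensen's inequality,
$$\mathsf E\Big[\mu_j\big(I(b_j,v,e)+\langle c_j,\xi\rangle\big)^{1/p}\Big]\le\mu_j'\big(I(b_j,v,e)\big)^{1/p}.\qquad\square$$

The next lemma is the central step.

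**Lemma 2** *Let $Q(v,u)$ be of class $W_p$, with directions that span a space of dimension at most $d$, where $d\ge1$. Let $a_1,\dots,a_l$ be affine functions, and let the minimum*
$$V(v)=\min_u\Big\{Q(v,u)+\sum_ia_i(v,u)^+\Big\}$$
*be attained for every $v$. Then $V$ is of class $W_{pd}$. For each of its directions $b$, the vector $(b,0)$ lies in the span of the directions of $Q$ and the gradients $\nabla a_i$. The constant and the directions of $V$ depend only on those of $Q$ and on the $\nabla a_i$.*

**Proof.** The function $a_i^+$ satisfies inequality (5) with the factor $K=1$, the single direction $\nabla a_i$ and a Dirac measure. Hence $F=Q+\sum_ia_i^+$ is of class $W_p$ with some constant $K_1$, and $V$ is $K_1$-Lipschitz. Denote the directions of $F$ by $\gamma_j=(b_j,c_j)$, $j=1,\dots,J$. Let $T_j$ be independent random variables with the corresponding laws $\mu_j$. Those that come from the $a_i$ are constant.

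*The new directions and measures.* Call $\theta\in E_J$ *elementary* if $\theta\neq0$, $\sum_j\theta_jc_j=0$, and its support is minimal among such vectors. An elementary vector is determined by its support up to a factor. Let $\Theta$ be the finite set of elementary vectors with
$$b_\theta:=\sum_j\theta_jb_j\ne0,\qquad\min\{|\theta_j|:\theta_j\ne0\}=1.$$
Let $\mu_\theta$ be the law of $\sum_j\theta_jT_j$.

For $\theta\in\Theta$, the vectors $\gamma_j$ with $\theta_j\ne0$ are linearly independent. Indeed, a dependence among them would be a multiple of $\theta$, contrary to $b_\theta\ne0$. Consequently, *at most $d$ indices of the support of $\theta$ come from $Q$.*

*Lifting a segment.* Fix $v,e,\lambda$. Put $v^*=v+(1-\lambda)e$, let $u^*$ be a minimizer for $v^*$, and write $w^*=(v^*,u^*)$ and $I=(\lambda-1,\lambda)$. Define
$$\tau=\sum_{\theta\in\Theta}|\langle b_\theta,e\rangle|\;\mu_\theta\big(I(b_\theta,v,e)\big)^{1/(pd)},$$
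$$m_j(\sigma)=\mathsf P\{T_j-\langle\gamma_j,w^*\rangle\in\sigma I\},\qquad S_j=\{\sigma\in E_1:|\sigma|\,m_j(\sigma)^{1/p}\le\tau\}.$$
The interval $I$ is open and contains $0$. So, on each open half-line, $m_j$ is a nondecreasing, left-continuous function of $|\sigma|$. Thus $S_j$ is a closed interval containing $0$. We claim that there is a vector $y$ with
$$\langle b_j,e\rangle+\langle c_j,y\rangle\in S_j,\qquad j=1,\dots,J.\tag{6}$$

We use Theorem 22.6 of Rockafellar (1970). It states that if a linear subspace misses a product of nonempty intervals, then some nonzero vector of minimal support in its orthogonal complement has a positive scalar product with every point of that product.

Suppose that (6) has no solution. After a change of sign we obtain an elementary $\theta$ such that
$$\sum_j\theta_j\sigma_j<\beta:=\Big\langle\sum_j\theta_jb_j,\,e\Big\rangle\quad\text{for all }\sigma_j\in S_j.$$
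Taking $\sigma_j=0$ gives $\beta>0$, so after scaling $\theta\in\Theta$. Each closed interval $\theta_jS_j$ is bounded above and has a nonnegative maximum, and these maxima have a sum less than $\beta$. For $j$ in the support of $\theta$ we can therefore choose $\beta_j>\max\theta_jS_j$ with $\sum_j\beta_j=\beta$.

The numbers $\sigma_j=\beta_j/\theta_j$ satisfy $\sigma_j\notin S_j$ and $|\sigma_j|\le\beta$. Hence
$$m_j(\sigma_j)>(\tau/\beta)^p.$$
In particular $\tau/\beta<1$, and $m_j(\sigma_j)=1$ whenever $T_j$ is constant. The independent events
$$\theta_j\big(T_j-\langle\gamma_j,w^*\rangle\big)\in\beta_jI$$
therefore occur together with probability greater than $(\tau/\beta)^{pd}$. When they do,
$$\sum_j\theta_jT_j\in\langle b_\theta,v^*\rangle+\beta I=I(b_\theta,v,e).$$
Thus $\beta\,\mu_\theta(I(b_\theta,v,e))^{1/(pd)}>\tau$, which contradicts the definition of $\tau$. The claim is proved.

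*The estimate.* System (6) consists of linear inequalities in $y$ with rows among the $\pm c_j$. The point $y=0$ violates each of them by at most $\max_j\|b_j\|\,\|e\|$. By Hoffman's lemma there is a solution with $\|y\|\le H_1\|e\|$, where $H_1$ depends only on the $\gamma_j$.

Apply (5) to $F$ at the point $w^*-(1-\lambda)(e,y)$ with the increment $(e,y)$. At the two end points $F$ majorizes $V(v)$ and $V(v+e)$, while $F(w^*)=V(v^*)$. By (6), each term of the sum in (5) is at most $\tau$. Hence
$$\lambda V(v)+(1-\lambda)V(v+e)-V(v^*)\le K_1\lambda(1-\lambda)\big((1+H_1^2)\|e\|^2+J\tau\big).$$
This is (5) with the exponent $1/(pd)$, the directions $b_\theta$ and the measures $\mu_\theta$. $\square$

We now translate (5) into more familiar properties. Let $\|e\|=1$, and let $f(t)$ be the derivative of $t\mapsto V(v+te)$, wherever it exists. Letting $\lambda\to0$ and $\lambda\to1$ in (5) and adding the results, we get, for $t<t'$,
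$$f(t')-f(t)\le2K\Big(t'-t+\sum_j|\langle\gamma_j,e\rangle|\,m_j^{1/p}\Big),\quad m_j=\mu_j\big(I(\gamma_j,v+te,(t'-t)e)\big).\tag{7}$$
In the next two lemmas the constants depend only on $K$, the directions, $p$, $n$ and $R$.

**Lemma 3** *Let $V$ be of class $W_p$ on $E_n$ and let $B$ be a ball of radius $R$. For every $\varepsilon\in(0,1]$ there are convex functions $\Phi,\Psi$ on $B$, with Lipschitz constants at most $C\varepsilon^{-(p-1)/(p+1)}$, such that $|V-(\Phi-\Psi)|\le\varepsilon$ on $B$. If $p=1$, they can be chosen so that $V=\Phi-\Psi$.*

**Proof.** We may assume that $B$ is centred at $0$. For $\eta\in(0,1]$ put $\Lambda=4K\eta^{1-p}$ and
$$\Phi(v)=\Lambda\Big(\tfrac12\|v\|^2+\sum_j\int_0^{\langle\gamma_j,v\rangle}\mu_j((-\infty,t])\,dt\Big),\qquad U=V-\Phi.$$
In the notation of (7), the derivative of $\Phi$ along the line increases between $t$ and $t'$ by at least $\Lambda(t'-t+\sum_j|\langle\gamma_j,e\rangle|m_j)$. Since $m^{1/p}\le\eta+\eta^{1-p}m$, the derivative of $U$ along the line satisfies
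$$U'(t')-U'(t)\le C_1\eta-\tfrac12\Lambda(t'-t)$$
for almost all $t<t'$.

Divide a segment $[v,v']$ of length $\ell$ at the point $\lambda v+(1-\lambda)v'$. Average over $t$ in the first part and $t'$ in the second. The mean of $t'-t$ is $\ell/2$, so
$$\lambda U(v)+(1-\lambda)U(v')-U(\lambda v+(1-\lambda)v')\le\lambda(1-\lambda)\,\ell\,\big(C_1\eta-\tfrac14\Lambda\ell\big)\le C_2\eta^{p+1}.$$

Let $-\Psi$ be the least concave majorant of $U$ on $2B$. As in Hyers and Ulam (1952), Carathéodory's theorem and $n$ applications of the last inequality give $0\le-\Psi-U\le nC_2\eta^{p+1}$. The convex functions $\Phi$ and $\Psi$ oscillate by at most $C\Lambda$ on $2B$, so they are $C\Lambda$-Lipschitz on $B$. Take for $\eta$ a small multiple of $\varepsilon^{1/(p+1)}$. If $p=1$, then $\Phi$ and $\Psi$ do not depend on $\eta$, and we let $\eta\to0$. $\square$

**Lemma 4** *Let $V$ be of class $W_p$ and let $\eta\in(0,1]$. Every segment of length at most $2R$ can be cut into at most $C\eta^{-p}$ pieces so that, inside each piece, the derivative of $V$ along the segment (where it exists) oscillates by at most $\eta$.*

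**Proof.** By (7) there is a measure $\omega$ on the segment, of total mass at most $C$, such that
$$f(t')-f(t)\le\omega((t,t'))^{1/p}\quad\text{for }t<t'.$$
Cutting at quantiles of $\omega$, we obtain $r\le C\eta^{-p}$ consecutive open intervals $J_i$ with $\omega(J_i)\le\eta^p$. Let $\overline f_i$ and $\underline f_i$ be the supremum and the infimum of $f$ on $J_i$. Let $\omega_i$ be the mass of the smallest interval containing $J_i\cup J_{i+1}$. Then $\overline f_{i+1}-\underline f_i\le\omega_i^{1/p}$ and $\sum_i\omega_i\le2C$. Hölder's inequality gives
$$\sum_i(\overline f_i-\underline f_i)\le2K+\sum_{i<r}(\overline f_{i+1}-\underline f_i)\le Cr^{1-1/p}\le C\eta^{1-p}.$$

On $J_i$, the function $f_*(t)=\inf\{f(t'):t'\in J_i,\ t'\le t\}$ is nonincreasing and satisfies $f_*\le f\le f_*+\eta$. Cut $J_i$ into at most $1+(\overline f_i-\underline f_i)/\eta$ intervals, inside each of which $f_*$ varies by at most $\eta$. There $f$ oscillates by at most $2\eta$, and the total number of intervals is at most $C\eta^{-p}$. Replace $\eta$ by $\eta/2$. $\square$

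## 3 THE MAIN RESULTS

From now on, $C$ and $c$ denote positive constants that may depend on the deterministic data of the problem. They do not depend on the distributions unless this is stated.

**Theorem 1** *Let A.1–A.4 be fulfilled, let $0\le k\le M-1$, and put $p=p_k$. Then $g^k$ has an extension from $D^k$ to the whole space that is of class $W_p$, with a constant and directions independent of the distributions. For every $R$ there is a constant $C$ such that, on every ball $B$ of radius $R$, this extension has the following properties.*

1. *For every $\varepsilon\in(0,1]$, it is within $\varepsilon$ of a difference of two convex functions with Lipschitz constants at most $C\varepsilon^{-(p-1)/(p+1)}$. If $p=1$, it is dc.*
2. *For every $\eta\in(0,1]$, each segment in $B$ can be cut into at most $C\eta^{-p}$ pieces, inside each of which the derivative along the segment oscillates by at most $\eta$.*
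3. *It has $1+1/p$ derivatives in the mean, in the sense that*
$$\int_B|\Delta_h^2g^k|\le C\|h\|^{1+1/p}\qquad\text{for }\|h\|\le1.$$

*The same holds for $Q^k$, and for the restrictions of both functions to affine subspaces.*

**Proof.** Let $U_k$ be the span of the gradients of the affine functions of the stages $k+1,\dots,M$, regarded as functions of all the variables. We show by backward induction that $g^k$ has an extension of class $W_{p_k}$ whose directions lie in the projection of $U_k$ to the coordinates $(\bar x^k,\bar z^k)$. For $k=M$ this follows from A.4, with no directions.

Suppose that it holds for $k$. By Lemma 1, the expectation of the extension is an extension of $Q^k$ of class $W_{p_k}$, with some constant $K$. Its directions lie in the projection of $U_k$ to $(\bar x^k,\bar z^{k-1})$, which has dimension at most $d_k$.

Let $k\ge1$ and $\Pi_i=\{w:a(w)\le0\text{ for all }a\in\mathcal A_i^k\}$. Discard the empty $\Pi_i$, and let $H$ be a common Hoffman constant of the others. With $\Lambda=KH(C_0+2)$ define
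$$\tilde g(v)=\min_i\min_u\Big\{Q^k(v,u)+\Lambda\sum_{a\in\mathcal A_i^k}a(v,u)^+\Big\}.\tag{8}$$
The penalty is at least $2K\operatorname{dist}(u,X^k)$, so the minima are attained.

Let $v\in D^{k-1}$. Clearly $\tilde g(v)\le g^{k-1}(v)$. Conversely, given $i$ and $u$, put $\rho=\operatorname{dist}((v,u),\Pi_i)$. By A.3 some $u'\in\mathcal K^k(v)$ satisfies $\|u-u'\|\le(C_0+1)\rho$. The expression in braces is then at least $Q^k(v,u')\ge g^{k-1}(v)$. Thus $\tilde g$ extends $g^{k-1}$.

By Lemmas 2 and 1, $\tilde g$ is of class $W_{p_kd_k}=W_{p_{k-1}}$, and its directions lie in the required projection of $U_{k-1}$. Neither the constants nor the directions depend on the distributions. This completes the induction.

Assertions 1 and 2 are Lemmas 3 and 4. For assertion 3, let $\Phi$ be convex and $L$-Lipschitz on the concentric ball of radius $R+2$. Then $\Delta^2_h\Phi\ge0$ on $B$, and integration along the lines parallel to $h$ gives $\int_B\Delta_h^2\Phi\le CL\|h\|^2$. Assertion 1 on the larger ball therefore yields
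$$\int_B|\Delta_h^2g^k|\le C\big(\varepsilon+\varepsilon^{-(p-1)/(p+1)}\|h\|^2\big).$$
Take $\varepsilon=\|h\|^{1+1/p}$. $\square$

In particular, a problem with scalar states has dc objective functions for every number of stages. Below, $g^k$ denotes the extension constructed in (8).

**Corollary 1** *Under the assumptions of Theorem 1, the following assertions hold.*

1. *The function $g^k$ has one-sided directional derivatives everywhere and is strictly differentiable almost everywhere.*
2. *On a ball of radius $R$ in an $m$-dimensional affine subspace, $g^k$ is within $CN^{-(1+1/p)/m}$ of a difference of two maxima of $N$ affine functions.*
3. *Let $\hat g^k$ correspond to other distributions on the sets $Z^j$ that satisfy A.1. Let $\rho\in(0,1]$ bound the sum over $j>k$ of the 1-Wasserstein distances between the two laws of $\xi^j$. Then*
$$\int_B\|\nabla g^k-\nabla\hat g^k\|\le C\rho^{1/(p+1)}.$$

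**Proof.** 1. Directional differentiability follows by applying assertion 2 of Theorem 1 to the first piece of a segment and letting $\eta\to0$.

Almost every $v$ is a point of differentiability with $\mu_j(\{\langle\gamma_j,v\rangle\})=0$ for all $\gamma_j\ne0$. Let $v'\ne v''$ lie within $r$ of such a point, and let $e$ be the unit vector from $v'$ to $v''$. By (5), the chord slope on $[v',v'']$ exceeds that on $[v'-re,v']$ by at most $o(1)$ as $r\to0$. The latter slope is $\langle\nabla g^k(v),e\rangle+o(1)$. Interchanging $v'$ and $v''$ gives the opposite bound.

2. A convex $L$-Lipschitz function on a ball of $E_m$ is within $CLN^{-2/m}$ of a maximum of $N$ affine functions (Dudley 1974; Bronshtein and Ivanov 1975). Apply this to $\Phi$ and $\Psi$ with $\varepsilon=N^{-(1+1/p)/m}$.

3. Backward induction in (8) gives $|g^k-\hat g^k|\le C\rho$ everywhere. On a chord of $B$ parallel to a coordinate axis, take a common refinement of the two partitions given by Theorem 1. On a piece of length $\ell$, the derivative of $g^k-\hat g^k$ oscillates by at most $2\eta$. The integral of its modulus over the piece is therefore at most $2\eta\ell+C\rho$. The sum over the pieces is at most $C(\eta+\rho\eta^{-p})$. Take $\eta=\rho^{1/(p+1)}$ and integrate over the chords. $\square$

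The last assertion says that marginal prices, and not only values, are stable under perturbation of the distributions. The Lipschitz property alone does not imply this.

**Remark 1** Suppose that all $\xi^j$, $j>k$, have bounded densities with bounded supports. Then $g^k$ is even of class $W_1$ with Dirac measures, but with a constant that depends on the densities. Indeed, for $p=1$, a direction with $c_j\ne0$ in Lemma 1 receives a measure with a bounded density, so its term is absorbed by $\|e\|^2$. The other measures are unchanged. Lemma 2 turns Dirac measures into Dirac measures, for which the exponent in (5) is irrelevant.

To show that (4) is the right exponent in general, we use a problem in which a resource is repeatedly divided.

**Example 1** Let $M\ge2$ and $L\ge1$, and let $d_1,\dots,d_{M-1}$ be positive integers with the product $p\ge2$. Put $X^0=[0,L]$, $X^k=[0,L]^{d_k}$ for $1\le k\le M-1$, and $X^M=[0,L]^2$. Write $t^k=\sum_lx_l^k$ for $1\le k\le M-1$, and $x^M=(t^M,u)$.

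For $1\le k\le M-1$, the vector $\xi^k=\pi^k$ is uniformly distributed over the coordinate unit vectors of $E_{d_k}$. To $\xi^{M-1}$ we append a further, independent, component $(\alpha,\beta,\delta)\in[0,L]^3$. The vectors $\xi^0$ and $\xi^M$ are constant. The constraints are $x^k\in X^k$ and
$$t^1=x^0,\qquad|t^{k+1}-x_i^k|\le L(1-\pi_i^k)\quad(1\le k\le M-1,\ 1\le i\le d_k),$$
$$u\ge t^M-\alpha\quad\text{or}\quad u\ge\beta-t^M\quad\text{or}\quad u\ge\delta.$$
The cost is $u$. Thus each stage divides the current amount into $d_k$ shares, and chance passes one of them on.

Assumptions A.1–A.4 hold, and the state dimensions are $d_1,\dots,d_{M-1}$. By (2), $g^0$ equals $G(x^0)$, where
$$G(y)=\frac1p\min\Big\{\sum_{i=1}^p\varphi(t_i):t_i\ge0,\ \sum_{i=1}^pt_i=y\Big\},\qquad\varphi(t)=\mathsf E\,\big(\min\{t-\alpha,\beta-t,\delta\}\big)^+.\tag{9}$$

The only nonconvexity is the disjunction in the last stage. It can be replaced by variables $u_1,u_2,u_3\in[0,L]$ with $u_1\ge t^M-\alpha$, $u_2\ge\beta-t^M$, $u_3\ge\delta$, a probability vector $\lambda$, and the cost $\sum_i\lambda_iu_i$. So $G$ also arises from ordinary linear constraints and a bilinear cost.

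**Theorem 2** *In Example 1 with $L=1$ there is a discrete distribution of $(\alpha,\beta,\delta)$ such that*

1. *$G$ is not dc on $[0,1]$,*
2. *none of the three estimates of Theorem 1 holds for $G$ if $p$ is replaced by any $p'\in[1,p)$.*

**Proof.** For $j\ge1$ put
$$c_j=(8p+16)^{-j},\qquad N_j=2^{j^2},\qquad h_j=\frac{c_j}{2pN_j^p},$$
$$A_j=\{c_j+lN_j^ih_j:\ l=0,\dots,N_j-1,\ i=0,\dots,p-1\}\subset\Big[c_j,\,c_j+\frac{c_j}{2p}\Big).$$
The intervals $J_j=(c_j/8,(p+2)c_j)$ are disjoint subsets of $(0,1/8)$. For every component $(\alpha,\beta)$ of $J_j\setminus A_j$, give the point $(\alpha,\beta,1)$ the mass $\kappa_j=2^{-j}/(|A_j|+1)$. The total mass is one, and
$$\varphi(t)=\kappa_j\operatorname{dist}(t,A_j\cup\partial J_j)\qquad\text{for }t\in J_j.$$

Let $Y_j=[pc_j,\,pc_j+(N_j^p-1)h_j]$. For $y\in Y_j$ put $\rho=\operatorname{dist}(y,pc_j+h_j\mathbb Z)$, so that $\rho\le c_j/(16p)$. We claim that
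$$pG(y)=\kappa_j\rho.\tag{10}$$
By expansion in the base $N_j$, every point of $pc_j+h_j\mathbb Z$ in $Y_j$ is a sum of $p$ elements of $A_j$. Moving one summand by $\rho$ gives $pG(y)\le\kappa_j\rho$.

Conversely, let $t_i\ge0$ and $\sum_it_i=y$. Then $t_i<(p+1)c_j$ for all $i$. We distinguish two cases.

a. All $t_i$ are at least $c_j/4$. Then their distances from $\partial J_j$ exceed $\rho$. Sums of $p$ elements of $A_j$ lie in $pc_j+h_j\mathbb Z$, so $\sum_i\operatorname{dist}(t_i,A_j)\ge\rho$. Hence $\sum_i\varphi(t_i)\ge\kappa_j\rho$.

b. Some $t_i$ is less than $c_j/4$. Then another one exceeds $c_j+3c_j/(4(p-1))$. Its distance from $A_j\cup\partial J_j$ is at least $c_j/(4p)\ge\rho$, and the same bound follows.

This proves (10). Thus $G$ is a sawtooth on $Y_j$, with $N_j^p-1$ teeth of width $h_j$ and slopes $\pm\eta_j$, where $\eta_j=\kappa_j/p$. Since $N_j\le|A_j|\le pN_j$, we have, as $j\to\infty$,
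$$\eta_j=N_j^{-1+o(1)},\qquad h_j=N_j^{-p+o(1)},\qquad c_j=N_j^{o(1)}.$$

At the tolerance $\eta_j$ every corner must be a cut point. This requires $\eta_j^{-p+o(1)}$ pieces. For $h=h_j/2$, the mean of $|\Delta_h^2G|$ over each inner tooth is $\eta_jh$. The integral over these teeth is therefore $h^{1+1/p+o(1)}$. This settles the second and the third estimate.

Now let $|G-(\Phi-\Psi)|\le\varepsilon_j:=\eta_jh_j/8$ with $\Phi,\Psi$ convex. At each of the $N_j^p-2$ inner zeros of the sawtooth,
$$\Delta_h^2\Phi\ge\Delta_h^2G-4\varepsilon_j=\eta_jh.$$
So the slope of $\Phi$ increases across $Y_j$ by at least
$$(N_j^p-2)\eta_j=N_j^{p-1+o(1)}=\varepsilon_j^{-(p-1)/(p+1)+o(1)}.$$
This settles the first estimate. Finally, a fixed finite convex function on $[0,1]$ has slopes $O(1/c_j)=N_j^{o(1)}$ on $Y_j$. Hence $G=\Phi-\Psi$ is impossible. $\square$

The case $M=2$, $d_1=2$ shows that the dc property of two-stage quadratic recourse is already lost with three stages.

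We turn to the choice of scenarios. Let
$$e_N^k=\inf_\nu\ \sup_{\bar X^k\times\bar Z^{k-1}}\Big|Q^k(\bar x^k,\bar z^{k-1})-\int g^k(\bar x^k,\bar z^{k-1},z)\,\nu(dz)\Big|,$$
where $\nu$ runs over the probability measures with at most $N$ atoms in $Z^k$. Both the scenarios and their weights may be adapted to the problem. By (2), the supremum also bounds the resulting change of all earlier objective functions and of the optimal value.

For $s$-dimensional $\xi^k$, the standard rates based on the Lipschitz property are $N^{-1/s}$ for quantization (Pflug and Pichler 2014) and, up to a logarithm, $N^{-1/2}$ for sampling (Shapiro 2006).

**Theorem 3**

1. *Let A.1–A.4 be fulfilled, let $0\le k\le M-1$, and let $\bar Z^{k-1}$ be bounded. Let $\xi^k$ have a bounded density on $Z^k=[0,1]^s$, and put $p=\max(p_k,2)$. Then*
$$e_N^k\le CN^{-1/2-(1+1/p)/s}\log N,\qquad N\ge2.$$
*The constant depends on the bound of this density, but not on the distributions of the other stages.*

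2. *Let $s\ge1$, and let $d_1,\dots,d_{M-1}$ have the product $p\ge2$. There is a problem that satisfies A.2–A.4 and has these state dimensions, with $\xi^0$ uniform on $[0,1]^s$, such that for every $N$ some independent, finitely supported $\xi^1,\dots,\xi^M$ give*
$$e_N^0\ge cN^{-1/2-(1+1/p)/s}.$$

The upper bound combines Theorem 1 with stratified random cubature, an idea that goes back to Bakhvalov (1959) and Haber (1969). The lower bound uses a Fejér kernel argument from discrepancy theory, see Montgomery (1994).

**Proof of assertion 1.** It suffices to consider large $N$. Let $m$ be the largest integer with $(s+1)m^s\le N$. Put $r=1/m$, and divide $Z^k$ into cubes $\Gamma$ of side $r$. Fix $(\bar x^k,\bar z^{k-1})$ and write $g(z)=g^k(\bar x^k,\bar z^{k-1},z)$.

*Local affine approximation.* Let $\|h\|\le r$, and apply Lemma 4 on the lines parallel to $h$. The inequality $|\Delta_h^2g(z)|>\eta\|h\|$ can hold only within $\|h\|$ of a cut point. So it holds on a subset of $Z^k$ of measure at most $\min(1,Cr\eta^{-p})$. Since $|\Delta_h^2g|\le C\|h\|$ and $p\ge2$, integration over $\eta$ gives
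$$\int_{Z^k}|\Delta_h^2g|^2\le C\Omega,\qquad\Omega=r^{2+2/p}\log N.$$

Let $\chi$ be a smooth even probability density supported in the unit ball. Put $\chi_r=r^{-s}\chi(\cdot/r)$ and $g_r=g*\chi_r$. Then
$$g_r-g=\tfrac12\int\chi_r(h)\,\Delta_h^2g\,dh,\qquad\nabla^2g_r=\tfrac12\int\nabla^2\chi_r(h)\,\Delta_h^2g\,dh.$$
Hence the squared $L^2(Z^k)$-norms of $g_r-g$ and of $r^2\nabla^2g_r$ are at most $C\Omega$. Applying Poincaré's inequality twice to $g_r$ on each cube, we obtain affine functions $a_\Gamma$ with
$$\sum_\Gamma\int_\Gamma(g-a_\Gamma)^2\le C\Omega.\tag{11}$$

*The scenarios.* Let $P_\Gamma\le Cr^s$ be the probability of $\Gamma$. Omit the cubes with $P_\Gamma=0$, and let $\pi_\Gamma$ be the conditional law of $\xi^k$ on $\Gamma$. This law is a mixture of probability measures on $\Gamma$ that have at most $s+1$ atoms and the same mean as $\pi_\Gamma$. For a finitely supported law this is the decomposition of a point of a polytope into vertices. The general case follows by mean-preserving discrete approximation and weak compactness.

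Draw $\nu_\Gamma$ from these mixtures independently, and put $\nu=\sum_\Gamma P_\Gamma\nu_\Gamma$. This measure has at most $N$ atoms. Its error is the sum of the independent centred variables
$$Y_\Gamma=P_\Gamma\int g\,d(\nu_\Gamma-\pi_\Gamma)=P_\Gamma\int(g-a_\Gamma)\,d(\nu_\Gamma-\pi_\Gamma).$$
We have $|Y_\Gamma|\le Cr^{s+1}$ and, by (11),
$$\sum_\Gamma\mathsf EY_\Gamma^2\le\sum_\Gamma P_\Gamma^2\int(g-a_\Gamma)^2\,d\pi_\Gamma\le Cr^s\Omega.$$
Since $s+1\ge s/2+1+1/p$, Bernstein's inequality gives, for every fixed $A$,
$$\mathsf P\Big\{\Big|\sum_\Gamma Y_\Gamma\Big|>C_A\,r^{s/2+1+1/p}\log N\Big\}\le N^{-A}.$$
The construction of $\nu$ does not depend on $(\bar x^k,\bar z^{k-1})$. Take a union bound over an $N^{-2}$-net of $\bar X^k\times\bar Z^{k-1}$, which has polynomially many points. The Lipschitz property extends the estimate to the whole set.

**Proof of assertion 2.** Put
$$c_i=p(p+4)(p+1)^i\quad(i=1,\dots,p),\qquad b=p+\sum_ic_i,\qquad L=b+4.$$
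Modify Example 1 by taking $X^0=Z^0=[0,1]^s$ and replacing the constraint $t^1=x^0$ by the condition that $t^1=b+x_l^0+z_l^0$ for at least one $l$. Assumptions A.2–A.4 remain true, and
$$g^0(x,z)=\min_lG(b+x_l+z_l).$$

*The distribution.* Let $n\ge2$ be the least integer with $n^{ps}\ge2N$. By Bertrand's postulate there are primes $q_i\in(2^in,2^{i+1}n)$, $i=1,\dots,p$. Their product $q$ satisfies $2N\le q^s\le CN$.

Let $R_i$ be the set of numbers $r/q_i$ such that the integer $r$ is a nonzero square modulo $q_i$. The set $S=R_1+\dots+R_p\subset q^{-1}\mathbb Z$ has period one. Put
$$A=\{0,L\}\cup\bigcup_i\big(R_i\cap[c_i,c_i+p+3]\big),\qquad\delta=\frac1{4q}.$$
Let $(\alpha,\beta)$ be uniformly distributed over the pairs of consecutive points of $A$. Then
$$\varphi(t)=\kappa\min(\operatorname{dist}(t,A),\delta),\qquad\kappa=\frac1{|A|-1}\ge cq^{-1/p}.$$

Within $[b-1,b+3]$, the sums of $p$ elements of $A$ are exactly the points of $S$. Indeed, such a sum cannot use $L$. If it uses $n_i$ elements of the $i$-th block, then $|\sum_i(n_i-1)c_i|\le p(p+3)$. This integer is divisible by $p(p+4)$, so it is zero. Uniqueness of expansions in the base $p+1$ gives $n_i=1$ for all $i$. Conversely, a point of $S\cap[b-1,b+3]$ can be represented with its $i$-th summand in $[c_i,c_i+1)$ for $i<p$. The last summand then lies in $[c_p,c_p+p+3]$.

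It follows that
$$pG(y)=\kappa\min(\operatorname{dist}(y,S),\delta)\qquad\text{for }y\in[b,b+2].$$
The lower bound uses the subadditivity of $\min(\cdot,\delta)$. For the upper bound, either move one summand of a nearest point of $S$, or take $p-1$ summands equal to zero. Since $b$ is an integer, $g^0(x,z)=(\kappa/p)F(x+z)$, where $F$ is the periodic function
$$F(y)=\int_0^\delta\prod_{l=1}^s\mathbf 1\{\operatorname{dist}(y_l,S)>t\}\,dt.$$

*Fourier coefficients.* For an integer $j$, let $\hat S(j)=\sum_{y\in S\cap[0,1)}e^{-2\pi\mathrm ijy}$. By the Chinese remainder theorem, $\hat S(j)$ is the product of the corresponding sums for the $R_i$. A quadratic Gauss sum has the modulus $\sqrt{q_i}$, so each factor has modulus at least $(\sqrt{q_i}-1)/2\ge\sqrt{q_i}/4$. Hence $|\hat S(j)|\ge4^{-p}\sqrt q$ for all $j$.

For $0<t\le\delta$, the Fourier coefficients of $\mathbf 1\{\operatorname{dist}(\cdot,S)>t\}$ are
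$$1-2t\hat S(0)\ge\tfrac12\quad(j=0),\qquad-\hat S(j)\,\frac{\sin2\pi jt}{\pi j}\quad(j\ne0).$$
For $|j|\le q$, their arguments do not depend on $t$, and their moduli are at least $4t\cdot4^{-p}\sqrt q$. Therefore
$$|\hat F(j)|\ge\int_0^\delta\big(4t\cdot4^{-p}\sqrt q\big)^s\,dt=cq^{-1-s/2}\qquad\text{for }j\in\mathbb Z^s,\ \|j\|_\infty\le q.\tag{12}$$

Let $\nu$ have at most $N$ atoms, with the weights $\nu_i$. The product Fejér kernel of order $q$ is nonnegative and equals $q^s$ at the origin. Its Fourier coefficients lie in $[0,1]$ and vanish for $\|j\|_\infty\ge q$. Integrating its value at $z-z'$ against $\nu(dz)\nu(dz')$ gives
$$\sum_{\|j\|_\infty<q}|\hat\nu(j)|^2\ge q^s\sum_i\nu_i^2\ge q^s/N\ge2.$$
So the terms with $j\ne0$ contribute at least one. By Parseval's identity and (12),
$$\int_{[0,1]^s}\Big|\int F(x+z)\,\nu(dz)-\hat F(0)\Big|^2dx=\sum_{j\ne0}|\hat F(j)|^2|\hat\nu(j)|^2\ge cq^{-2-s}.$$
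Since $Q^0=(\kappa/p)\hat F(0)$, we obtain $e_N^0\ge cq^{-s/2-1-1/p}$. Finally, $q\le CN^{1/s}$. $\square$

The last theorem shows that A.2 cannot be replaced by convexity, finite smoothness and a Slater condition. It is a converse of Kaňková's theorem under her assumption (i.2). The construction follows the singular maps of Whitney (1935) and Kaufman (1979). For a universality result on bilevel problems, see Bolte et al. (2024).

**Theorem 4** *Let $\phi$ be a Lipschitz function on $X^0=[0,1]^d$, and let $r\ge2$ be an integer. There are a box $X^1$ of dimension $d(2r+1)+1$, a $C^r$ cost $g^1$, convex $C^r$ functions $f_i$ and linear functions $h_i$ such that*
$$\phi(x^0)=\min\{g^1(x^1)\mid x^1\in X^1,\ f_i(x^1)\le h_i(x^0),\ i=1,\dots,2d\}.$$
*Moreover, one point of $X^1$ satisfies all these constraints with a slack of at least one, for all $x^0\in X^0$.*

**Proof.** After scaling, $\phi$ is 1-Lipschitz in the maximum norm. Put $b=2^{2r+1}$ and $m=d(2r+1)$, so that $b^d=2^m$. For a $b$-adic cube $\Gamma\subset[0,1]^d$ with the side $b^{-j}$ and the centre $y_\Gamma$, let
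$$P_\Gamma=(y_\Gamma,\ \phi(y_\Gamma)+b^{-j}).$$
Denote the parent of $\Gamma$ by $\Gamma'$. The segment $[P_{\Gamma'},P_\Gamma]$ lies in the epigraph of $\phi$. Indeed, if $\Gamma'$ has the side $\ell$, then $\|y_\Gamma-y_{\Gamma'}\|_\infty\le\ell/2$, so
$$\phi(\lambda y_{\Gamma'}+(1-\lambda)y_\Gamma)\le\lambda\phi(y_{\Gamma'})+(1-\lambda)\phi(y_\Gamma)+\lambda\ell.$$

To each $\Gamma$ of side $b^{-j}$ assign a cube $U_\Gamma\subset E_m$ of side $4^{-j}$, as follows. The root receives $[0,1]^m$. The $2^m$ children of $\Gamma$ receive the $2^m$ dyadic subcubes of $U_\Gamma$, each shrunk about its centre by the factor $1/2$. Let $\chi_\Gamma$ be rescaled copies of one smooth function with values in $[0,1]$, equal to one on $U_\Gamma$ and supported in the interior of the concentric doubled cube. Define
$$(\psi,\psi_0)=P_{\rm root}+\sum_{\Gamma\ne{\rm root}}\chi_\Gamma\,(P_\Gamma-P_{\Gamma'}).$$
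The terms of generation $j$ have disjoint supports and $C^r$-norms $O(4^{jr}b^{-j})=O(2^{-j})$. Hence the map is $C^r$.

Each of its values lies on a segment $[P_{\Gamma'},P_\Gamma]$ or is a limit of points $P_\Gamma$ along a nested sequence of cubes. Every point $(y,\phi(y))$ is attained as such a limit. So the image contains the graph of $\phi$ and is contained in its epigraph. Consequently,
$$\phi(y)=\min_{u\in[0,1]^m}\{\psi_0(u)+\|y-\psi(u)\|_\infty\}.$$

Choose $\Lambda>0$ so that all the functions $\Lambda\|u\|^2\pm\psi_i(u)$ are convex. Put $x^1=(u,t)\in[0,1]^m\times[0,\Lambda m+2]$, and minimize $t-\Lambda\|u\|^2+\psi_0(u)$ subject to
$$\Lambda\|u\|^2\pm\psi_i(u)-t\le\pm x_i^0,\qquad i=1,\dots,d.$$
The optimal value is $\phi(x^0)$, and any point with $t=\Lambda m+2$ has the required slack. $\square$

## 4 CONCLUSION

For curved constraints of finite smoothness, the Lipschitz property is all that can be asserted about the objective functions. Under A.1–A.4 it improves, uniformly in the distributions, to smoothness of order $1+1/p$, and no further. With $d$ state variables and $M+1$ stages, the worst-case order for the first objective function is $1+d^{-(M-1)}$. It equals the order two of convex functions when there are two stages or one state variable. Otherwise it decreases towards the Lipschitz order as the horizon grows. The same exponent governs approximation by dc functions and, in the setting of Theorem 3, the best choice of scenarios.

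The constants depend on the constraint matrices and on $M$, and we have not estimated them. Random constraint matrices, dependent stages and discontinuous integer recourse are not covered. We do not know whether the logarithm in Theorem 3 is necessary.
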